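# How Much of Training Must Be Repeated? Attributing Whole Stages at a Horizon-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a training stage is the change in the final model when the stage's updates are skipped. Retraining measures it at a cost proportional to the number $K$ of steps. Linearization estimates it cheaply, but more computation does not reduce its error. We show that arbitrary accuracy does not require retraining. We preprocess one run of SGD with momentum, weight decay and any learning rate schedule below a stability threshold. The model obtained by skipping any set of stages can then be computed to any accuracy by repeating a random sample of steps, each located in time logarithmic in $K$.

For convex quasi-self-concordant losses, including cross-entropy with affine logits, the sample size is independent of $K$ and of the dimension. No strong convexity or assumption on data order is needed. For plain SGD we determine the optimal sample size: it is $e^{MD}(MD^2/\varepsilon)^2$, up to factors polynomial in $1+MD$. Here $D$ is the displacement of the stage, $M$ the self-concordance constant and $\varepsilon$ the accuracy. The exponential becomes a polynomial for logistic regression on fresh log-concave data. For worst-case data, removing it with near-linear preprocessing would refute the Strong Exponential Time Hypothesis. The upper bound extends to smooth non-convex networks, with a factor that measures accumulated non-convexity.

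## 1 Introduction

A model is usually built by several rounds of training, often run by different teams. To assign credit or blame, an auditor needs to know what the model would have been without one of those rounds. Zhang et al. (2025) formalized this as *accountability attribution*: freeze the optimizer state during a stage, run the remaining steps as before, and compare the two final models.

Their aim was to make this comparison without retraining, using quantities computed once from the observed run. Their estimator linearizes training. Its stated error bound is quadratic in the size of the stage and exponential in the number of later steps. Even for perfectly stable dynamics, the bound grows linearly in that number. This leaves open the case that motivates the problem: a substantial stage followed by a long period of training.

We ask **how many later steps must be repeated to obtain the counterfactual model to accuracy $\varepsilon$**. For convex cross-entropy training, the answer does not depend on how many later steps there are.

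The reason is that such a loss can be nonlinear only where it is curved, and curvature pulls the observed and counterfactual runs together. If the runs start at distance $D$, the total pull is $O(D^2)$. The total error of linearizing every later gradient is therefore bounded, however long training continues. We estimate this error by sampling steps in proportion to the curvature between the two runs. The right steps depend on the query and on earlier samples, but a tree of propagator matrices finds each one without visiting the steps in between.

Our contributions are the following.

- We give an **arbitrarily accurate estimator** for any union of stages. In the convex case it repeats a horizon-free number of steps (Theorem 4.3), and its query time is logarithmic in $K$ (Proposition 4.6).
- We prove a **horizon-free error bound** for linearization itself (Theorem 4.4).
- We show that **stages of any size have polynomial cost** for logistic regression on fresh log-concave data (Theorem 4.5).
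- We prove **lower bounds**. One matches the dependence on accuracy and the exponent in the stage size, even given logged derivatives of all orders (Theorem 5.1). A conditional one applies to algorithms with full access to the data (Theorem 5.2).

## 2 Related Work

**Stage and trajectory attribution.** SGD-Influence (Hara et al., 2019) and data value embeddings (Wang et al., 2025) propagate a first-order perturbation along the training trajectory. Zhang et al. (2025) extend this to skipped stages and to momentum. We use their counterfactual and their propagators. Deng et al. (2026) study the remaining first-order error in deep networks, and identify learning rate and trajectory length as its governing factors. These estimators have no accuracy parameter.

**Faster retraining.** The closest algorithm is DeltaGrad (Wu et al., 2020), which alternates exact gradients with quasi-Newton approximations around a cached run. Its analysis assumes strong convexity and a small deletion, and it still visits every step. Gunn (2026) predicts data deletions to arbitrary accuracy from a sketch of high-order derivatives. That guarantee assumes decay of the Taylor coefficients of the entire training map. Our assumptions concern individual losses and allow stages of any size. Doikov and Koloskova (2026) use quasi-self-concordance for certified unlearning, where the target is a minimizer. Our target is the endpoint of a particular run, which need not have converged.

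**Sampling and stability.** We borrow several ideas. Hessian-based control variates appear in Gower et al. (2018). Subsampling with control variates at exponential event times appears in Bierkens et al. (2019). Linear evolution interrupted by jumps whose rate is a quadratic form is the quantum jump method (Dalibard et al., 1992). Trees of Jacobian products are used for parallel backpropagation (Wang et al., 2020). Our energy inequality is in the style of Lessard et al. (2016). Stability of SGD, with or without momentum, is not itself new (Hardt et al., 2016; Lei et al., 2026). Our hardness reduction follows the use of nearest-neighbor problems by Backurs et al. (2017) and Alman and Song (2023).

## 3 Preliminaries

### 3.1 Optimization Dynamics

Let $F_k:\mathbb R^p\to\mathbb R$ be the loss on batch $k$, including the weight decay term $\frac\lambda2\|\theta\|^2$. The state $\xi_k=(\theta_k,v_k)$ evolves by
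$$v_{k+1}=\mu v_k+\nabla F_k(\theta_k),\qquad \theta_{k+1}=\theta_k-\eta_kv_{k+1},\qquad 0\le k<K.$$
Here $0\le\mu<1$, and the schedule $0<\eta_k\le\eta$ is arbitrary. Write $\bar\rho=\eta/(1-\mu)$. Vector norms are Euclidean and matrix norms are spectral.

### 3.2 Losses

**Assumption 3.1.** There are $\beta,M>0$ and $\nu_k\ge0$ such that each $G_k=F_k+\frac{\nu_k}2\|\cdot\|^2$ is $C^3$ and satisfies, for all $\theta,u,x$,
$$0\preceq\nabla^2G_k(\theta)\preceq\beta I,\qquad |\nabla^3G_k(\theta)[u,x,x]|\le M\|u\|\,x^\top\nabla^2G_k(\theta)x. \tag{1}$$
The learning rate satisfies
$$\sigma:=1-\frac{\eta\beta(1+\mu)}{2(1-\mu)^2}>0.$$

We define the non-convexity factor $Z=\exp(6\bar\rho\sum_k\nu_k)$. For $\mu=0$, the last condition is the usual $\eta\beta<2$. The second inequality in (1) is quasi-self-concordance (Bach, 2010). Integrating it along a segment gives
$$e^{-M\|u\|}\nabla^2G_k(\theta)\preceq\nabla^2G_k(\theta+u)\preceq e^{M\|u\|}\nabla^2G_k(\theta). \tag{2}$$

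**Cross-entropy with affine logits.** Suppose the logits are $\langle a_j,\theta\rangle+c_j$. The second and third derivatives of cross-entropy are the second and third central moments of the $a_j$ under the softmax distribution. Hence (1) holds with $M=\max_{i,j}\|a_i-a_j\|$ and $\nu_k=0$. Batch averaging and weight decay preserve quasi-self-concordance. Thus $Z=1$ for logistic and softmax regression, for classification and preference heads on frozen features, and for linearized networks. The losses may differ arbitrarily between steps.

**General networks.** Suppose the $F_k$ are $C^3$ with $L$-Lipschitz Hessians and $-\Lambda I\preceq\nabla^2F_k\preceq\beta_0I$, where $\Lambda\ge0$. Then (1) holds for every $M>0$, with $\nu_k=\Lambda+L/M$ and $\beta=\beta_0+\Lambda+L/M$. Choosing $M=\bar\rho KL$ gives $Z=e^{6(1+\bar\rho K\Lambda)}$.

## 4 A Replay Framework for Stage Effects

### 4.1 Problem Formalization

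A query is a set $S$ of steps, given by its $m\ge1$ maximal intervals $[k_i,l_i)$. Steps outside $S$ are *kept*. The counterfactual run $\xi^S$ starts at $\xi_0$, performs the kept steps, and leaves its state unchanged on $S$. The effect of $S$ on a performance function $\gamma$ is
$$\tau_S=\gamma(\theta_K)-\gamma(\theta^S_K).$$
We estimate $\theta_K^S$ itself. An error of $\varepsilon$ then determines $\tau_S$ to within $\varepsilon$ for all 1-Lipschitz $\gamma$ at once.

The *displacement* of $S$ is
$$\sum_{i=1}^m\big(\|\theta_{l_i}-\theta_{k_i}\|+\mu\bar\rho\,\|v_{l_i}-v_{k_i}\|\big).$$
It measures net movement and can be read from checkpoints. Let $D$ be any upper bound on it, and put $R=\sqrt{(1+\mu)Z}\,D$. Lemma A.2 shows that $\|\theta^S_k-\theta_k\|\le R$ at every kept step.

### 4.2 Estimating the Counterfactual Model

Define the observed Hessian and the linearization remainder by
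$$H_k=\nabla^2G_k(\theta_k),\qquad r_k(x)=\nabla G_k(\theta_k+x)-\nabla G_k(\theta_k)-H_kx.$$
Evaluating $r_k(x)$ takes one new batch gradient. We call this a *replay* of step $k$.

For $\delta=(x,y)$ and an input $g$, let
$$\Phi_k(\delta,g)=(x-\eta_ky',\,y'),\qquad y'=\mu y+g-\nu_kx.$$
Consider the recursion
$$\delta_0=0,\qquad \delta_{l_i}=\delta_{k_i}-(\xi_{l_i}-\xi_{k_i}),\qquad \delta_{k+1}=\Phi_k(\delta_k,g_k)\quad(k\notin S). \tag{3}$$
The true difference $\delta_k=(x_k,y_k)=\xi_k^S-\xi_k$ solves (3) with the *exact input* $g_k=H_kx_k+r_k(x_k)$.

**Estimator 4.1 (Linear propagation).** Solve (3) with $g_k=H_k\hat x_k$, and return $\hat\theta=\theta_K+\hat x_K$.

This is the estimator analyzed in the error-bound proof of Zhang et al. (2025). It differs from their AA-Score, which sums single-step effects. For example, take $F_k=\theta^2/2$, $\mu=0$, $\eta_k=1/2$, $\theta_0=1$ and $\gamma(\theta)=\theta$, and skip every step. The true effect is $2^{-K}-1$, and Estimator 4.1 returns it. The summed score is $-K2^{-K}$. Their error bound is zero on this example, so it should be read as a bound for Estimator 4.1.

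To correct the linearization, we need the effective step sizes of the counterfactual run:
$$\rho_K=0,\qquad \rho_k=\eta_k+\mu\rho_{k+1}\quad(k\notin S),\qquad \rho_k=\rho_{k+1}\quad(k\in S).$$

**Estimator 4.2 (Sparse replay).** Given matrices $C_k\succeq0$ and an accuracy $\varepsilon$, set
$$h=\frac{\sigma^2\varepsilon^2}{2500\,Z^3M^2D^2}.$$
Solve (3) with the following random inputs, writing $\tilde\delta_k=(\tilde x_k,\tilde y_k)$ for the solution. At a kept step, let
$$c_k=\rho_k\,\tilde x_k^\top C_k\tilde x_k,\qquad q_k=1-e^{-c_k/h}.$$
With probability $q_k$, replay the step and use $g_k=H_k\tilde x_k+r_k(\tilde x_k)/q_k$. Otherwise use $g_k=H_k\tilde x_k$. Return $\tilde\theta=\theta_K+\tilde x_K$.

### 4.3 Accuracy of the Estimators

Assumption 3.1 is in force throughout. The proofs are in Appendices A and B.

**Theorem 4.3 (Horizon-free replay).** *Let $0<\varepsilon\le\min(D,1/M)$. Let $\kappa\ge1$ be such that $\nabla^2G_k\preceq\kappa H_k$ on the segment $[\theta_k,\theta_k^S]$ for each kept $k$. The value $\kappa=e^{MR}$ always qualifies. Run Estimator 4.2 with $C_k=\kappa H_k$. With probability at least $3/4$, it satisfies $\|\tilde\theta-\theta_K^S\|\le\varepsilon$ and makes at most*
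$$N=\frac{40000\,Z^4}{\sigma^3}\,(2+MR)\,\kappa\left(\frac{MD^2}{\varepsilon}\right)^2$$
*replays.*

When $Z=1$, this number does not involve $K$, $p$, the position of the stages or a condition number. For the general networks of Section 3.2, we have $H_k\succeq(L/M)I$, so $\kappa=1+MR$ qualifies. The horizon then enters only through $\bar\rho K$.

A run may be stopped when it exceeds $N$ replays. For any fixed $\gamma$, taking the median over independent runs makes the failure probability exponentially small in their number.

**Theorem 4.4 (Horizon-free linearization).** *For every $S$,*
$$\|\hat\theta-\theta_K^S\|\le\frac{(1+\mu)Z^{3/2}}{4\sigma}\,MD^2.$$

For convex cross-entropy training, the first stage therefore has the same guarantee as a recent stage with the same displacement. For general networks, the theorem recovers the form of the bound of Zhang et al. (2025), with different constants in the exponent.

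The factor $e^{MR}$ in Theorem 4.3 pays for rare examples that are nearly flat on the observed run and strongly curved on the counterfactual run. On fresh data, a different choice of $C_k$ avoids it.

**Theorem 4.5 (Large stages on fresh data).** *Let each $F_k$ be an average of losses $\log(1+e^{\pm\langle a,\theta\rangle})$ plus weight decay, so that $M=Z=1$ and $\beta=\frac14+\lambda$. Suppose that, conditionally on all earlier batches, each feature $a$ has a symmetric log-concave law supported in the unit ball. These laws may change from step to step, and the labels are arbitrary.*

*Fix the initial state, schedule, batch sizes, query $S$, and numbers $B,D$ in advance. Let $0<\varepsilon\le\min(D,1)$. Let $\mathcal E$ be the event that $\max_k\|\theta_k\|\le B$ and $S$ has displacement at most $D$. Take $C_k$ to be $\lambda I$ plus the batch average of $aa^\top/4$. With probability at least $\mathbb P(\mathcal E)-1/4$, Estimator 4.2 has error at most $\varepsilon$ and makes*
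$$O\big(\sigma^{-3}(1+B+D)^3D^4/\varepsilon^2\big)$$
*replays.*

The feature covariances may be singular or arbitrarily ill-conditioned.

### 4.4 Computational Considerations

As written, Estimator 4.2 visits every step. Appendix C shows how to avoid this. We count real arithmetic, elementary functions and random draws at unit cost.

**Proposition 4.6.** *Given the observed states and the matrices $H_k,C_k$, one can build a data structure in $O(Kp^3)$ time and $O(Kp^2)$ memory with the following property. For any $S$ and $\varepsilon$, it simulates Estimator 4.2 exactly. A run with $n$ replays takes $n$ batch gradients and*
$$O\big((m+n)\,p^2\log K\big)$$
*further operations. A common scalar multiplying the $C_k$ may be chosen at query time.*

*For $K\ge p$, a variant uses $O(Kp)$ memory. Its preprocessing takes $O(Kp^2)$ operations and $O(Kp)$ products of an $H_k$ or $C_k$ with a vector. Its queries take an additional $O((m+n)p)$ such products.*

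For affine logits with a fixed number of classes, the variant has the same order of preprocessing cost as the full propagation of Zhang et al. (2025). Its memory is of the order of the training log.

## 5 Lower Bounds

Consider an auditor who knows the schedule, the observed trajectory, and all derivatives of every $F_k$ at $\theta_k$. The auditor may adaptively *inspect* steps, and each inspection reveals the whole function $F_k$. A replay needs only one inspection.

**Theorem 5.1 (Necessary inspections).** *There is an absolute $c>0$ with the following property. Let $M,D>0$ and $0<\varepsilon\le c\min(MD^2,1/M)$, and let $K$ be sufficiently large. Consider smooth instances of Assumption 3.1 with $p=1$, $\mu=0$, $Z=1$, $\sigma\ge1/2$ and one skipped stage of displacement $D$. Suppose a randomized auditor makes at most $N$ inspections and, on every such instance, estimates $\theta_K^S$ to within $\varepsilon$ with probability at least $3/4$. Then*
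$$N\ge\frac{c\,e^{MD}}{(1+MD)^5}\left(\frac{MD^2}{\varepsilon}\right)^2.$$

For $\mu=0$ and $Z=1$ we have $R=D$. Theorems 4.3 and 5.1 therefore agree up to a factor $O((1+MD)^6)$, and up to an absolute constant when $MD\le1$. In that range, Theorem 5.1 also shows that the error $O(MD^2)$ of Theorem 4.4 is optimal without inspections.

Some link between nonlinearity and curvature is needed for any horizon-free result. Under convexity and a Lipschitz Hessian alone, all later losses could vanish except possibly one, which is flat near the observed iterate and sloped at the counterfactual one. Detecting it takes $\Omega(K)$ inspections.

Our last result allows arbitrary use of the data. It assumes the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Consider SGD with $\mu=\lambda=0$ and $\eta_k=1$ on losses $\log(1+e^{\langle a,\theta\rangle+c})$ with $\|a\|\le1$. A *full audit* takes the losses and a partition of the run into contiguous stages. With probability at least $2/3$, it must return the effect of every stage on the last coordinate of $\theta$, each to within $1/10$.

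**Theorem 5.2 (Cost of a full audit).** *If $p=K^{o(1)}$ and the largest stage displacement is $o(\log K)$, a full audit takes time $K^{1+o(1)}$. Under SETH, for every $\alpha>0$ there is $C$ such that a full audit cannot be done in time $O(K^{2-\alpha})$ when the dimension and the stage displacements are at most $C\log K$.*

In particular, SETH rules out preprocessing time $K^{1+o(1)}\mathrm{poly}(p)$ combined with query time $e^{o(D)}\mathrm{poly}(p,\log K)$. Both theorems are proved in Appendix D.

## 6 Discussion and Limitations

The horizon-free conclusions require $Z$ to stay bounded. For a general deep network, our bounds remain exponential in accumulated non-convexity, so we do not claim to solve attribution for chaotic training.

The step size condition is restrictive at high momentum: for $\mu=0.9$ it requires $\eta\beta<2/190$. It has to cover all data orders, including those that drive momentum into resonance (Banman et al., 2022). We do not treat Adam or momentum resets. The exponent in the stage size is matched only for plain SGD.

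Queries manipulate dense propagators, so they save time only when $K$ is large relative to $p$ and to the number of replays. This favors heads and other small parameter sets trained on long streams. The constants are not optimized, and we report no experiments.

## 7 Conclusion

For convex cross-entropy training, the number of steps needed to recover a counterfactual model is set by how far the skipped stages moved the model and by the required accuracy. The length of later training contributes only a logarithmic search cost. One preprocessed run supports such queries for every combination of stages, and for plain SGD the number of repeated steps is nearly optimal.

## Impact Statement

Controlled error can make audits of training pipelines more reliable. The method requires retaining the training data and logs, which has privacy costs. A causal effect alone does not establish fault.

## A Stability Estimates

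Sums over steps range over kept steps. A time is *visible* if it is a kept step or equals $K$. We allow arbitrary *jumps* $(z_i,z_i')$ in place of $-(\xi_{l_i}-\xi_{k_i})$ in (3). Their total size is $\sum_i(\|z_i\|+\mu\bar\rho\|z_i'\|)$.

For kept $k$ we have $0<\rho_k\le\bar\rho$ and $\mu\rho_{k+1}\le\rho_k$. We repeatedly use the inequality $\|Ax\|^2\le\beta x^\top Ax$, valid for $0\preceq A\preceq\beta I$.

**Lemma A.1 (Energy).** *Put $\alpha_k=\bar\rho\nu_k$. There are positive semidefinite quadratic forms $U_k$, constant across skipped intervals, such that*
$$\|x\|^2\le(1+\mu)Z\,U_k(x,y),\qquad U_k(x,0)\le\|x\|^2. \tag{4}$$
*There are also numbers $\omega_k\in[1/Z,1]$ such that, for kept $k$ and all $\delta=(x,y)$, $g$ and $w$,*
$$U_{k+1}\big(\Phi_k(\delta,g-\nu_kw)\big)\le U_k(\delta)+2\omega_k\rho_k\Big(\frac{1-\sigma}\beta\|g\|^2-\langle x,g\rangle\Big)+2\alpha_k\|w\|^2. \tag{5}$$

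*Proof.* Define
$$V_k(x,y)=\|x\|^2-2\mu\rho_k\langle x,y\rangle+\mu(1+\mu)\bar\rho\rho_k\|y\|^2.$$
Since $\rho_k\le\bar\rho$,
$$V_k(x,y)\ge\frac{\|x\|^2}{1+\mu}+\frac\mu{1+\mu}\|x-(1+\mu)\rho_ky\|^2. \tag{6}$$
For any $x$ and $y^\circ$, expanding gives
$$V_{k+1}(x-\eta_ky^\circ,y^\circ)=\|x\|^2-2\rho_k\langle x,y^\circ\rangle+\big[\eta_k(\eta_k+2\mu\rho_{k+1})+(1+\mu)\bar\rho\,\mu\rho_{k+1}\big]\|y^\circ\|^2.$$
The bracket is at most $(1+\mu)\bar\rho\rho_k$, because $\eta_k+2\mu\rho_{k+1}\le(1+\mu)\bar\rho$. In particular, $V_{k+1}(-\eta_kf,f)\le2\bar\rho^2\|f\|^2$ for every $f$.

Now take $y^\circ=\mu y+g$ and $\delta^\circ=(x-\eta_ky^\circ,y^\circ)$. Convexity gives $\|y^\circ\|^2\le\mu\|y\|^2+\|g\|^2/(1-\mu)$. Also $(1+\mu)\bar\rho/(1-\mu)=2(1-\sigma)/\beta$. Hence
$$V_{k+1}(\delta^\circ)\le V_k(\delta)+2\rho_k\Big(\frac{1-\sigma}\beta\|g\|^2-\langle x,g\rangle\Big). \tag{7}$$

We have $\Phi_k(\delta,g-\nu_kw)=\delta^\circ+(-\eta_kf,f)$ with $f=-\nu_k(x+w)$. The triangle inequality for $\sqrt{V_{k+1}}$ and Young's inequality give
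$$V_{k+1}\big(\Phi_k(\delta,g-\nu_kw)\big)\le(1+2\alpha_k)\big(V_{k+1}(\delta^\circ)+\alpha_k\|x+w\|^2\big). \tag{8}$$
By (6), $\|x+w\|^2\le4V_k(\delta)+2\|w\|^2$.

Let $\Pi_k\in[1,Z]$ be the product of $(1+2\alpha_j)(1+4\alpha_j)$ over kept $j<k$. Set $U_k=V_k/\Pi_k$ and $\omega_k=(1+2\alpha_k)/\Pi_{k+1}$. Then (4) follows from (6) and $V_k(x,0)=\|x\|^2$. Substituting (7) into (8) and dividing by $\Pi_{k+1}$ gives (5). ∎

**Lemma A.2 (Response to jumps).** *Let $\delta$ solve (3) with jumps of total size at most $D$ and inputs $g_k=A_kx_k$, where $0\preceq A_k\preceq\beta I$. Then $\|x_k\|\le R$ at all visible times, and*
$$\sum_k\rho_kx_k^\top A_kx_k\le\frac{ZD^2}{2\sigma}.$$

*Proof.* For fixed $A_k$, the solution is linear in the jumps. Both $\|x_k\|$ and the square root of the sum are seminorms of the position sequence. It therefore suffices to treat one jump $(z,0)$ or $(0,z')$.

After a jump $(z,0)$ from the zero state, the energy is at most $\|z\|^2$. By (5), each kept step reduces it by at least $2\sigma\rho_kx_k^\top A_kx_k/Z$. Together with (4), this proves both bounds with $D=\|z\|$. The argument allows the jump to occur after any step.

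For a jump $(0,z')$, let $j_1<j_2<\cdots$ be the later kept steps. Subtract $\mu^iz'$ from the velocity after $i$ of these steps, for each $i\ge0$. The resulting sequence has the same positions. It solves the recursion with no velocity jump and with a position jump $-\eta_{j_i}\mu^iz'$ after step $j_i$. The norms of these jumps sum to at most $\mu\bar\rho\|z'\|$. ∎

Exact inputs have the form $A_kx_k$ with $A_k=\int_0^1\nabla^2G_k(\theta_k+tx_k)\,dt$. The lemma therefore applies to the true counterfactual. With (2), it shows that $\kappa=e^{MR}$ qualifies in Theorem 4.3.

**Lemma A.3 (Response to noise).** *Let $\delta$ solve (3) with zero jumps and inputs $g_k=A_kx_k+n_k$. Suppose that, for a filtration $(\mathcal F_k)$, the matrix $0\preceq A_k\preceq\beta I$ is $\mathcal F_k$-measurable. Suppose also that $n_k$ is $\mathcal F_{k+1}$-measurable and square integrable, with $\mathbb E[n_k\mid\mathcal F_k]=0$. Put $\Xi=\mathbb E\sum_k\rho_k^2\|n_k\|^2$. Then*
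$$\mathbb E\sum_k\rho_kx_k^\top A_kx_k\le\frac{5Z^2\Xi}{\sigma^2},\qquad \mathbb P\Big(\max_{k\text{ visible}}\|x_k\|>\varepsilon\Big)\le\frac{56Z^2\Xi}{\sigma\varepsilon^2}.$$

*Proof.* Renumber the steps so that all are kept. We first separate the noise held in the momentum buffer. Let
$$u_0=0,\qquad u_{k+1}=\mu u_k+n_k,\qquad w_k=\mu\rho_ku_k=\sum_{j<k}\mu^{k-j}\rho_kn_j.$$
Put $\delta_k'=(x_k-w_k,\,y_k-u_k)$. Using $\rho_k=\eta_k+\mu\rho_{k+1}$, we find
$$\delta_{k+1}'=\Phi_k(\delta_k',\,A_kx_k-\nu_kw_k)-(\rho_kn_k,0).$$
Apply (5) with $g=A_kx_k$, and use $2\langle w_k,g\rangle\le\sigma\|g\|^2/\beta+\beta\|w_k\|^2/\sigma$. The cross term involving $n_k$ has conditional mean zero, so
$$\mathbb E[U_{k+1}(\delta_{k+1}')\mid\mathcal F_k]\le U_k(\delta_k')-\frac\sigma Z\rho_kx_k^\top A_kx_k+b_k, \tag{9}$$
where
$$b_k=\Big(\frac{\beta\rho_k}\sigma+2\alpha_k\Big)\|w_k\|^2+\rho_k^2\,\mathbb E[\|n_k\|^2\mid\mathcal F_k].$$

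*Bounding the $b_k$.* The $n_j$ are orthogonal in $L^2$ and $\mu^{k-j}\rho_k\le\rho_j$. Hence $\mathbb E\|w_k\|^2\le\Xi$. If $\mu=0$ then $w_k=0$. Otherwise,
$$\sum_{i\ge1}\mu^{2i}\rho_{j+i}^3\le\sum_{i\ge1}\min\big(\mu^{-i}\rho_j^3,\ \mu^{2i}\bar\rho^3\big)\le\frac{2\bar\rho\rho_j^2}{1-\mu}.$$
For the last step, use the first expression when $\mu^i\bar\rho\ge\rho_j$ and the second otherwise, and sum the two geometric series. Since $\beta\bar\rho/(1-\mu)\le2$, it follows that $\beta\,\mathbb E\sum_k\rho_k\|w_k\|^2\le4\Xi$. Thus
$$\mathbb E\sum_kb_k\le\Big(\frac4\sigma+2\sum_k\alpha_k+1\Big)\Xi\le\frac{5Z\Xi}\sigma.$$
Summing (9) proves the first claim.

*Bounding the maximum.* By (9), the process $U_k(\delta_k')+\mathbb E[\sum_{j\ge k}b_j\mid\mathcal F_k]$ is a nonnegative supermartingale. Its maximal inequality and (4) give
$$\mathbb P\Big(\max_k\|x_k-w_k\|>\frac\varepsilon2\Big)\le\frac{40Z^2\Xi}{\sigma\varepsilon^2}.$$
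Let $Y_k=\sum_{j<k}\rho_jn_j$. The coefficients $\mu^{k-j}\rho_k/\rho_j$ lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts therefore gives $\|w_k\|\le2\max_j\|Y_j\|$. Doob's inequality yields $\mathbb P(\max_k\|w_k\|>\varepsilon/2)\le16\Xi/\varepsilon^2$. Adding the two probabilities proves the second claim. ∎

## B Error Bounds for the Estimators

### B.1 A general bound for sparse replay

Fix jumps of total size at most $D$. Let $\delta$ solve (3) with exact inputs, and let $\tilde\delta$ solve it with the inputs of Estimator 4.2. Let $k_*$ be the first visible time at which $\|\tilde x_k-x_k\|>\varepsilon$, or $\infty$ if there is none. Put
$$\tilde H_k=\int_0^1\nabla^2G_k(\theta_k+t\tilde x_k)\,dt,\qquad W=\mathbb E\sum_{k<k_*}\rho_k\,\tilde x_k^\top\tilde H_k\tilde x_k.$$

**Proposition B.1.** *Suppose $0<\varepsilon\le\min(D,1/M)$ and $\nabla^2G_k\preceq C_k$ on $[\theta_k,\theta_k+x_k]$ for every kept $k$. Then $W\le2ZD^2/\sigma$ and $\mathbb P(k_*<\infty)\le1/8$.*

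*Proof.* Modify the estimator to use exact inputs from time $k_*$ onward. This changes neither $k_*$ nor $W$. The process has finitely many outcomes, so all expectations are finite. Let $\mathcal F_k$ be generated by the replay decisions before step $k$.

*Curvature bounds the noise.* Taylor's formula and (1) give
$$\|r_k(\tilde x_k)\|=\Big\|\int_0^1(1-t)\nabla^3G_k(\theta_k+t\tilde x_k)[\,\cdot\,,\tilde x_k,\tilde x_k]\,dt\Big\|\le M\,\tilde x_k^\top\tilde H_k\tilde x_k.$$
For $k<k_*$ we have $\|\tilde x_k-x_k\|\le1/M$, so (2) gives $\tilde H_k\preceq eC_k$. In particular, $q_k=0$ implies $r_k(\tilde x_k)=0$.

Since $H_k\tilde x_k+r_k(\tilde x_k)=\tilde H_k\tilde x_k$, every input has the form $\tilde H_k\tilde x_k+n_k$ with $\mathbb E[n_k\mid\mathcal F_k]=0$. The noise vanishes if $k\ge k_*$ or $q_k=0$. Otherwise,
$$\rho_k^2\,\mathbb E[\|n_k\|^2\mid\mathcal F_k]=\frac{\rho_k^2\|r_k(\tilde x_k)\|^2}{e^{c_k/h}-1}\le\frac{h\rho_k^2M^2(\tilde x_k^\top\tilde H_k\tilde x_k)^2}{c_k}\le ehM^2\rho_k\,\tilde x_k^\top\tilde H_k\tilde x_k.$$
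In the notation of Lemma A.3, this gives
$$\Xi\le ehM^2W. \tag{10}$$

*Noise bounds the curvature.* Take $A_k=\tilde H_k$. By linearity, $\tilde\delta$ is the sum of a solution with jumps and no noise and a solution with noise and no jumps. Apply Lemma A.2 to the first, outcome by outcome. Apply Lemma A.3 to the second, which is allowed because $\tilde H_k$ is $\mathcal F_k$-measurable. We obtain
$$W\le\frac{ZD^2}\sigma+\frac{10Z^2\Xi}{\sigma^2}\le\frac{ZD^2}\sigma+\frac{10e\,\varepsilon^2}{2500\,ZD^2}\,W.$$
The last coefficient is below $1/2$. Hence $W\le2ZD^2/\sigma$, and (10) gives $\Xi\le2e\sigma\varepsilon^2/(2500Z^2)$.

*Accuracy.* The difference $\tilde\delta-\delta$ has zero jumps. Its input is $A_k(\tilde x_k-x_k)+n_k$, where $A_k$ is now the mean Hessian of $G_k$ between $\theta_k+x_k$ and $\theta_k+\tilde x_k$. Lemma A.3 gives
$$\mathbb P(k_*<\infty)\le\frac{112e}{2500}<\frac18.\qquad∎$$

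### B.2 Proof of Theorem 4.3

For $k<k_*$, put $s=M\|\tilde x_k\|\le1+MR$. By (2),
$$\tilde H_k\succeq\Big(\int_0^1e^{-ts}\,dt\Big)H_k\succeq\frac{H_k}{1+s}\succeq\frac{H_k}{2+MR}.$$
Since $q_k\le c_k/h$, the expected number of replays before $k_*$ is at most $\kappa(2+MR)W/h$. By Proposition B.1, this is at most $N/8$. The number therefore exceeds $N$ with probability at most $1/8$. Also $k_*=\infty$ with probability at least $7/8$. A union bound finishes the proof. ∎

### B.3 Proof of Theorem 4.4

Multiply all jumps by $t\in[0,1]$, and let $\delta(t)$ solve (3) with exact inputs. Dots denote derivatives in $t$. Then $x_K(0)=0$, $\dot x_K(0)=\hat x_K$ and $x_K(1)=\theta_K^S-\theta_K$.

Fix $t$ and put $A_k=\nabla^2G_k(\theta_k+x_k(t))$. The derivative $\dot\delta$ has the original jumps and inputs $A_k\dot x_k$, so Lemma A.2 applies to it.

The second derivative has zero jumps and inputs $g_k=A_k\ddot x_k+T_k\dot x_k$, where $T_k$ is the symmetric matrix $\nabla^3G_k(\theta_k+x_k(t))[\dot x_k,\cdot,\cdot]$. By (1), $\pm T_k\preceq M\|\dot x_k\|A_k$. Hence $T_k=A_k^{1/2}B_kA_k^{1/2}$ for some $B_k$ with $\|B_k\|\le MR$. Set
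$$z_k=B_kA_k^{1/2}\dot x_k,\qquad s_k=A_k^{1/2}\ddot x_k+z_k.$$
Then $g_k=A_k^{1/2}s_k$, and
$$2\Big(\frac{1-\sigma}\beta\|g_k\|^2-\langle\ddot x_k,g_k\rangle\Big)\le2\langle z_k,s_k\rangle-2\sigma\|s_k\|^2\le\frac{\|z_k\|^2}{2\sigma}\le\frac{M^2R^2}{2\sigma}\dot x_k^\top A_k\dot x_k.$$
Sum (5) with $w=0$, then use (4) and Lemma A.2:
$$\|\ddot x_K\|^2\le(1+\mu)Z\cdot\frac{M^2R^2}{2\sigma}\cdot\frac{ZD^2}{2\sigma}=\Big(\frac{(1+\mu)Z^{3/2}MD^2}{2\sigma}\Big)^2.$$
Taylor's formula bounds $\|x_K(1)-\dot x_K(0)\|$ by $\frac12\sup_t\|\ddot x_K(t)\|$. ∎

### B.4 Proof of Theorem 4.5

Replace by zero all jumps from the first one that takes their running total size above $D$. This uses only past batches and changes nothing on $\mathcal E$. Since $\nabla^2G_k\preceq C_k$ everywhere, Proposition B.1 now applies to every realization of the data.

Put $s=B+R+1$. Fix $\theta$ with $\|\theta\|\le s$ and any $x$, and let $a$ have one of the permitted laws. The variable $\langle a,\theta\rangle$ is symmetric, unimodal and supported in $[-s,s]$. Thus
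$$\mathbb P(|\langle a,\theta\rangle|\le1)\ge1/s.$$
Let $\varsigma^2=\mathbb E\langle a,x\rangle^2$, and suppose $\varsigma>0$. A log-concave density on the line with mean zero and variance one is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Hence
$$\mathbb P\big(|\langle a,x\rangle|\le\varsigma/(4s)\big)\le1/(2s).$$
The function $\varphi(u)=\log(1+e^u)$ has an even second derivative that is at least $1/6$ on $[-1,1]$. Consequently
$$\mathbb E\big[\varphi''(\langle a,\theta\rangle)\langle a,x\rangle^2\big]\ge\frac16\cdot\frac1{2s}\cdot\frac{\varsigma^2}{16s^2}=\frac1{48s^3}\cdot\frac{\varsigma^2}4. \tag{11}$$
This also holds when $\varsigma=0$.

Let $k_{**}$ be the smaller of $k_*$ and the first time at which $\|\theta_k\|>B$. The vectors $\theta_k,\tilde x_k$ and the event $\{k<k_{**}\}$ depend only on earlier batches and replay decisions. On that event, $\|\theta_k+t\tilde x_k\|\le s$ for $t\in[0,1]$. Apply (11) conditionally on the past, integrate over $t$, average over the batch and add the weight decay term. This gives
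$$\mathbb E\sum_{k<k_{**}}c_k\le48s^3\,\mathbb E\sum_{k<k_{**}}\rho_k\tilde x_k^\top\tilde H_k\tilde x_k\le\frac{96s^3D^2}\sigma.$$
With probability at least $7/8$, there are therefore at most $768s^3D^2/(\sigma h)=O(\sigma^{-3}s^3D^4/\varepsilon^2)$ replays before $k_{**}$. On $\mathcal E\cap\{k_*=\infty\}$, this counts all replays and the error is at most $\varepsilon$. A union bound finishes the proof. ∎

## C The Data Structure

We prove Proposition 4.6. Let $\rho_j^\varnothing$ be the effective step sizes when nothing is skipped. Store these, the observed states and the powers of $\mu$. Build a balanced binary tree of intervals of steps.

**Preprocessing.** For a node $I=[k,l)$, let $P_I$ be the composition of the linear maps $\delta\mapsto\Phi_j(\delta,H_jx)$ over $j\in I$. Let $X_j$ map the state at time $k$ to the position at time $j$ under these maps. Store $P_I$ and
$$Q_I=\sum_{j\in I}\rho_j^\varnothing X_j^\top C_jX_j,\qquad Q_I'=\sum_{j\in I}\mu^{l-j}X_j^\top C_jX_j.$$
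If $J$ immediately follows $I$, then
$$P_{I\cup J}=P_JP_I,\qquad Q_{I\cup J}=Q_I+P_I^\top Q_JP_I,\qquad Q'_{I\cup J}=\mu^{|J|}Q_I'+P_I^\top Q_J'P_I.$$
Each of the $O(K)$ nodes takes $O(p^3)$ time and $O(p^2)$ memory.

**Crossing a node.** If $[k,l)$ contains no skipped step, then $\rho$ and $\rho^\varnothing$ obey the same recursion there. Hence
$$\rho_j=\rho_j^\varnothing+\mu^{l-j}(\rho_l-\rho_l^\varnothing),\qquad k\le j<l.$$
A backward pass over the query computes $\rho$ at the ends of all maximal kept intervals in $O(m)$ time. Any other value then takes constant time.

Suppose the estimator enters such a node $I=[k,l)$ in state $\delta$ and makes no replay there. It leaves in state $P_I\delta$, and
$$\sum_{j\in I}c_j=\delta^\top\big(Q_I+(\rho_l-\rho_l^\varnothing)Q_I'\big)\delta. \tag{12}$$
Both quantities take $O(p^2)$ time. Rescaling the $C_j$ simply rescales (12).

**Finding a replay.** Draw an exponential budget with mean $h$. Subtract successive $c_j$ from it, and replay the first step that makes it negative. Then draw a new budget. By memorylessness, step $j$ is replayed with conditional probability $1-e^{-c_j/h}$, as required.

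The rest of the current kept interval is a union of $O(\log K)$ nodes. Cross them in order while (12) does not exceed the remaining budget. At the first node where it does, descend. If the budget covers the left child, cross it and enter the right child. Otherwise enter the left child. Because all $c_j$ are nonnegative, this finds the next replay, or the end of the kept interval, in $O(p^2\log K)$ time. Each skipped interval needs one vector subtraction. There are at most $m+n+1$ searches.

**Reducing memory.** Use leaves of $p$ steps, so that there are $O(K/p)$ nodes. Each column of a leaf's matrices is obtained by a forward and an adjoint sweep through the leaf, with $O(1)$ products by $H_j$ or $C_j$ per step. Merging all nodes costs $O(Kp^2)$. A search now also walks step by step through at most two leaves. This gives the stated bounds. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

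Replacing $F_k(\theta)$ by $M^2F_k(\theta/M)$ multiplies all trajectories by $M$, so we may assume $M=1$. Put $\ell=\min(D,1)$ and $\Gamma=\ell^2e^D$.

**Two losses with the same log.** Choose a smooth, bounded, nondecreasing, 1-Lipschitz function $w$ that vanishes on $(-\infty,\ell/16]$ and satisfies $w(x)\ge x-\ell/8$ on $[0,D]$. Define
$$J(x)=\int_0^x(e^{w(u)}-1)\,du,\qquad f_s(x)=\frac{x^2}2+s\int_0^xJ(u)\,du,\qquad s\in\{0,1\}.$$
Then $f_0''=1$ and $f_1''=e^w$. Both functions satisfy (1) with $M=1$ and $\beta=\sup e^w$, and they agree near zero.

Write $E(x)=e^x-1-x$. On $[0,D]$ we have $0\le J\le E(D)\le\Gamma$ and $0\le J'\le e^D$. Moreover,
$$J(x)\ge E(D-5\ell/8)\ge\Gamma/40\qquad\text{for }x\in[D-\ell/2,D]. \tag{13}$$
For $D\le1$, the last inequality follows from $E(u)\ge u^2/2$. For $D\ge1$, it follows because $e^{-u}E(u)$ is increasing for $u\ge0$ and $E(3/8)/e>1/40$.

**The runs.** Let $K=n+1$ and $T=\ell/(8D)$, and use the constant learning rate $\eta=T/n$. Take $n$ large enough that $\eta\beta\le1$, so $\sigma\ge1/2$. Start from $\theta_0=D$. Step $0$ has a linear loss that moves $\theta$ to zero, and $S=\{0\}$. Step $k\ge1$ has loss $f_{s_k}$.

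The observed run stays at zero, so the auditor's initial information does not depend on the bits $s_k$. The counterfactual run is
$$x_1=D,\qquad x_{k+1}=\phi_{s_k}(x_k),\qquad \phi_q(x)=x-\eta\big(x+qJ(x)\big).$$
For $q\in[0,1]$, the map $\phi_q$ is nondecreasing, is 1-Lipschitz and preserves $[0,D]$.

**Separating two frequencies.** Put $q_0=D/(4\ell e^D)\le1/4$. Then
$$q_0\Gamma\le D/4,\qquad Tq_0\Gamma=\ell^2/32,\qquad Tq_0e^D=1/32.$$
For $q\in[q_0,2q_0]$, let $\bar x_k(q)$ be the orbit of $\phi_q$ with $\bar x_1(q)=D$. It moves a total distance of at most $T(D+2q_0\Gamma)\le3\ell/16$, so (13) applies along it. On $[0,D]$ we also have $\phi_q'\ge1-3/(16n)$.

Let $\Delta=8000\varepsilon/\ell^2$, which is at most $1$ if $c\le1/8000$. Set $q_1=(1+\Delta)q_0$. The gap $d_k=\bar x_k(q_0)-\bar x_k(q_1)$ is nonnegative and satisfies
$$d_{k+1}\ge\Big(1-\frac3{16n}\Big)d_k+\frac{\eta\Delta q_0\Gamma}{40}.$$
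Therefore
$$d_K\ge\frac{13}{16}\cdot\frac{T\Delta q_0\Gamma}{40}\ge\frac{\Delta\ell^2}{1600}=5\varepsilon.$$

**Reduction to testing.** Draw the $s_k$ independently from $\mathrm{Bernoulli}(q)$, where $q\in\{q_0,q_1\}$. Then $x_{k+1}=\phi_q(x_k)-\eta(s_k-q)J(x_k)$. The last term has conditional mean zero and $\phi_q$ is 1-Lipschitz, so
$$\mathbb E\,(x_K-\bar x_K(q))^2\le T^2\Gamma^2/n.$$
For large $n$, we have $|x_K-\bar x_K(q)|\le\varepsilon$ with probability at least $0.99$. The auditor's answer therefore identifies $q$ with probability at least $0.74$ under either hypothesis.

An inspection reveals at most one new bit. By the chain rule, the Kullback–Leibler divergence of the transcript law under $q_1$ from that under $q_0$ is at most
$$N\,\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le2N\Delta^2q_0.$$
The total variation distance between these laws is at least $0.48$. Pinsker's inequality gives
$$N\ge\frac{0.23}{\Delta^2q_0}\ge\frac{c\,\ell^5e^D}{D\varepsilon^2}\ge\frac{c\,D^4e^D}{(1+D)^5\varepsilon^2},$$
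where the last step uses $\ell\ge D/(1+D)$. ∎

### D.2 Proof of Theorem 5.2

**Upper bound.** Here $M=Z=1$ and $\sigma=7/8$. Let $D$ be the larger of $1$ and the largest stage displacement. Preprocessing takes $K^{1+o(1)}$ time. By Theorem 4.3 and Proposition 4.6, a run stopped after $N$ replays takes time $e^D\,\mathrm{poly}(D,p,\log K)=K^{o(1)}$. Take the median of $O(\log K)$ runs for each of the at most $K$ stages.

**The hard problem.** We use the gap instances in the proof of Theorem 4.1 of Rubinstein (2018), with binary vectors rescaled to $\{\pm d^{-1/2}\}^d$. Under SETH, for every $\alpha'>0$ there are $C',\zeta>0$ such that the following problem cannot be solved in time $O(n^{2-\alpha'})$. The input is a threshold $t$ and unit vectors $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb R^d$, with $d\le C'\log n$. The task is to distinguish
$$\max_{i,j}\langle a_i,b_j\rangle\ge t+\zeta\qquad\text{from}\qquad\max_{i,j}\langle a_i,b_j\rangle\le t-\zeta.$$
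Rubinstein's reduction is deterministic, so it also applies to randomized algorithms under randomized SETH. Take $\alpha'=\alpha/2$.

We build a run in $\mathbb R^{d+1}$ that starts at zero, with the input vectors in the first $d$ coordinates. Set
$$r=\big\lceil\sqrt2\,(2+\log(10n))/\zeta\big\rceil,\qquad c=2r+1+\log(2nr).$$

**First phase.** For each $j$, run a stage $S_j$ of $r$ steps with feature $b_j$ and offset $c$. Follow it by a stage of $r$ steps with feature $-b_j$ and offset $c$.

While $\|\theta\|\le2r+1$, each update differs from minus its feature by at most $e^{2r+1-c}=1/(2nr)$. If the updates were exactly minus the features, the run that skips $S_j$ would stay in the ball of radius $2r$ and end this phase at $rb_j$. By induction, the actual counterfactual stays within distance $1$ of that ideal run. It ends the phase within distance $1$ of $rb_j$, with last coordinate zero.

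**Second phase.** For each $i$, run a one-step stage with the unit feature $(a_i,1)/\sqrt2$ and offset $-rt/\sqrt2$. In the run that skips $S_j$, let $u_i\in(0,1)$ be the sigmoid of the logit at this step. The step has length $u_i$, and the last coordinate ends at $-\sum_iu_i/\sqrt2$. As long as $\sum_{i'<i}u_{i'}\le1$, the logit at step $i$ is within $2$ of $r(\langle a_i,b_j\rangle-t)/\sqrt2$.

Suppose all inner products are at most $t-\zeta$. By induction $u_i\le1/(10n)$, so $\sum_iu_i\le1/10$ for every $j$.

Suppose instead that $\langle a_i,b_j\rangle\ge t+\zeta$ for some pair. In the run that skips $S_j$, either the sum exceeds $1$ before step $i$, or the logit at step $i$ is nonnegative. In both cases the final sum is at least $1/2$.

The final coordinates in the two cases are separated by $0.4/\sqrt2>2/10$. The observed endpoint can be computed in near-linear time, so a full audit distinguishes the cases. The run has $K=n(2r+1)=O(n\log n)$ steps, its dimension is $O(\log K)$, and every stage has displacement at most $r=O(\log K)$. An audit in time $O(K^{2-\alpha})$ would thus solve the hard problem in time $O(n^{2-\alpha/2})$, contradicting SETH. ∎
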